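# All-subset model averaging under general error distributions: Minimax risk ratio and Fisher information

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Gaussian errors and $p$ orthogonal regressors, the optimal all-subset model averaging (MA) risk can be matched only up to a factor $2\log p$. We determine what replaces this limit for an arbitrary error distribution $F$ with a finite fourth moment. The regressors may be any deterministic orthogonal system with bounded entries, and their coefficients are unrestricted. For $p=n$, the minimax risk ratio is of order $1+\sup_{n^{-1/2}\le\delta\le1}\log(1/\delta)/I_\delta$, where $I_\delta$ is the Fisher information of $F*N(0,\delta^2)$. One MA estimator attains this order for every $F$. The ratio is therefore logarithmic exactly when the Fisher information $I$ is finite, and bounded exactly when $I_\delta$ grows at least logarithmically. In the logarithmic case, under a slightly stronger moment condition on the score, its exact value is $[2+o(1)](\log p)/(\sigma^2I)$ for all diverging $p\le n$. This value is attained by an explicit Mallows-type average of least squares estimators that uses no knowledge of $F$ or $\sigma^2$. Four is the critical moment: for Student errors with $q\in(2,4)$ degrees of freedom, the minimax ratio is of order $n^{4/q-1}$.

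## 1 Introduction

Model averaging (MA) forms a weighted combination of fitted models, where model selection (MS) would keep only one. Since Hansen (2007), least squares MA has mainly been judged against the infeasible best weight vector. Wan et al. (2010) and Zhang (2021) gave conditions under which Mallows weights match this benchmark on a given list of candidates.

The most demanding list contains all $2^p$ subsets of the regressors. Peng et al. (2023) showed that its optimal risk is out of reach when the regressors are unordered. Peng (2025) found the exact price for orthogonal regressors and Gaussian errors. The minimax ratio to the optimal all-subset MA risk is $[2+o(1)]\log p$, as for MS (Donoho and Johnstone, 1994; Foster and George, 1994), and it is attained by a Mallows-type procedure called Adap.

Much of MA theory, however, assumes only a fourth moment. At that level of generality two questions were left unanswered.

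*Is the logarithmic price a property of the problem or of the Gaussian distribution?* The lower bound of Peng (2025) applies to classes of distributions that contain the normal law. It gives no information about a particular non-normal law.

*Do non-Gaussian errors raise the price?* For a bounded basis and errors with four moments, Corollary 4 of Peng (2025) gives the ratio $\bar C\log p$ with $\bar C>2$, provided $p=O(n^{1/4})$. Larger $p$ is covered under a Bernstein condition. Section 4.3 of that paper asks whether the larger constant is unavoidable.

### 1.1 Contributions

First, we find the order of the minimax ratio for every error distribution with four moments when $p=n$ (Theorem 1). The bounds hold at every sample size, and the estimator does not know the distribution. The logarithm is present in full if and only if the Fisher information is finite. For uniform, exponential or Poisson errors, the ratio is bounded.

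Second, we show that four is the critical moment, and that the entries of the basis cannot be allowed to grow polynomially (Theorem 2).

Third, for regular distributions we obtain the exact constant $2/(\sigma^2I)$ for all $p\le n$ (Theorems 3 and 4). Since $\sigma^2I\ge1$, with equality only for the normal law, non-Gaussian errors lower the price. The constant is attained by averaging the ordinary least squares candidates with new weights, in $O(n\log n)$ operations for the cosine and Hadamard bases. Adap itself has constant exactly 2 under every law with four moments (Proposition 1).

The main obstacle is that the design is deterministic and the supremum runs over all mean vectors. Fisher information describes small perturbations of each observation. But $k$ coefficients at the noise level can add up to perturbations of size $k/\sqrt n$, as in the Dirac comb of Donoho and Stark (1989). The usual local expansions therefore fail once $k\gtrsim\sqrt n$. We show that the part of the signal responsible for this failure has low complexity and can be recovered separately.

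### 1.2 Other related work

*Thresholding with non-Gaussian noise.* Averkamp and Houdré (2003, 2005) study ideal denoising and minimax risks in wavelet bases, mainly for soft thresholding. Remark 3.6 of their second paper notes that other estimators can have better rates under uniform or Bernoulli noise.

*Adaptation to the error distribution.* In fixed dimension, adaptive efficient estimation is due to Stone (1975) and Bickel (1982). Montanari et al. (2018) obtain an analogue for incoherent low-rank matrices. Smoothed Fisher information was used for finite-sample location estimation by Gupta et al. (2022).

*Recent work on MA.* Peng (2026) derives optimal rates for aggregating affine estimators. Cui and Yang (2026) attain an all-subset oracle under Gaussian errors when a positive fraction of the signals are at the noise level.

*Borrowed techniques.* Our score estimator is of the type in Cox (1985) and Newey (1988). Theorem 1 uses estimation by tests (Birgé, 2006), a comparison of scales as in Lepski (1991), and Maurey's sampling argument, which Rudelson and Vershynin (2008) applied to bounded orthogonal systems. Theorem 4 uses rank-dependent thresholds (Abramovich et al., 2006; Su and Candès, 2016) and the divergence-free correction of Ma and Ping (2017). The lower bounds build on the sparse prior of Donoho and Johnstone (1994).

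### 1.3 Organization

Section 2 states the problem. Section 3 treats the order of the minimax ratio, and Section 4 its exact constant. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Problem setup

### 2.1 Setup and notation

We observe $y=\mu+\epsilon\in\mathbb R^n$. The risk of an estimator is $R_n(\hat\mu,\mu)=n^{-1}\mathbb E\|\hat\mu-\mu\|^2$.

**Assumption 1.** The errors are i.i.d. with law $F$, mean zero, variance $\sigma^2>0$ and $\mathbb E\epsilon_i^4\le\nu$.

**Assumption 2.** We have $\mu=\sum_{j=1}^p\theta_j\psi_j$ with $p\le n$. The vectors $\psi_j$ are deterministic and orthogonal, with $\|\psi_j\|^2=n$ and $\max_{i,j}|\psi_{ji}|\le C_0$.

Put $U=n^{-1/2}(\psi_1,\dots,\psi_p)$, $\beta=\sqrt n\,\theta$, $\xi=U^\top\epsilon$ and $z=U^\top y=\beta+\xi$.

Scalar functions act on vectors coordinatewise, and $\circ$ is the coordinatewise product. We write $\mathrm{soft}_\lambda(x)=\mathrm{sgn}(x)(|x|-\lambda)_+$ and $\mathrm{clip}_\lambda(x)=x-\mathrm{soft}_\lambda(x)$. The average of the entries of $x$ is $\mathrm{av}(x)$. The variable $Z$ is standard normal and independent of the errors. Unless stated otherwise, constants $C,c>0$ depend only on $\nu$ and $C_0$.

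### 2.2 The all-subset benchmark

The convex combinations of the $2^p$ subset least squares estimators are exactly the vectors $U(w\circ z)$ with $w\in[0,1]^p$. An *MA estimator* is such a vector with data-dependent $w$. Minimizing the risk over non-random $w$ gives
$$
R_n^*(\mu)=\frac{\sigma^2r}{n},\qquad r=r(\mu)=\sum_{j=1}^p\frac{\beta_j^2}{\beta_j^2+\sigma^2}.
$$
As in Peng (2025), we study
$$
\mathcal R(\hat\mu;F)=\sup_{\theta\in\mathbb R^p}\frac{R_n(\hat\mu,\mu)}{n^{-1}+R_n^*(\mu)}=\sup_{\theta\in\mathbb R^p}\frac{\mathbb E\|\hat\mu-\mu\|^2}{1+\sigma^2r},\qquad \mathcal R^*(F)=\inf_{\hat\mu}\mathcal R(\hat\mu;F).
$$
The infimum is over all estimators, including those that use $F$.

**Q1.** What is the order of $\mathcal R^*(F)$, and can it be attained when $F$ is unknown?

**Q2.** When the order is $\log p$, what is the constant, and does a fast MA procedure attain it?

### 2.3 Fisher information and score transforms

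Let $I_\delta$ be the Fisher information for location of $\epsilon_1+\delta Z$. It is non-increasing in $\delta$ and satisfies $(\sigma^2+\delta^2)^{-1}\le I_\delta\le\delta^{-2}$. As $\delta\downarrow0$ it tends to the Fisher information $I$ of $F$. This equals $\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and is infinite otherwise. The monotonicity and the limit follow from the convexity and lower semicontinuity of Fisher information (Huber and Ronchetti, 2009, Section 4.4).

Both of our estimators use the following construction. For an integer $d$, let $h(x)\in\mathbb R^{2d^2}$ have the entries $\cos(jx/d)$ and $\sin(jx/d)$, $1\le j\le d^2$. For a law $G$ on $\mathbb R$, define
$$
\Sigma_G=\mathrm{Cov}_G(h)+d^{-1}\mathrm{Id},\qquad m_G=\mathbb E_Gh',\qquad J_G=m_G^\top\Sigma_G^{-1}m_G,
$$
$$
V_G=\frac1{J_G\vee d^{-1}},\qquad a_G=V_G\Sigma_G^{-1}m_G,\qquad \phi_G=a_G^\top(h-\mathbb E_Gh).
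$$
For a residual vector $e\in\mathbb R^n$ with empirical law $G$, put
$$
\Phi(e)=\phi_G(e)+\mathrm{av}(e)\mathbf 1,\qquad V(e)=V_G. \tag{2.1}
$$
The map $\Phi$ is designed to preserve a small signal in $e$ while reducing the noise variance to about $V(e)$.

## 3 General error distributions

### 3.1 The order of the minimax ratio

Define
$$
\rho_n(F)=1+\sup_{n^{-1/2}\le\delta\le1}\frac{\log(1/\delta)}{I_\delta}.
$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) There is an MA estimator $\hat\mu$, depending only on the basis, $\nu$ and $C_0$, such that for all $F$ and $\theta$,*
$$
\mathbb E\|\hat\mu-\mu\|^2\le C\rho_n(F)(1+r).
$$

*(ii) If $p=n$, then $c\rho_n(F)\le\mathcal R^*(F)\le C\rho_n(F)$, where the constants depend only on $\sigma$, $\nu$ and $C_0$.*

The formula has a simple explanation. An oracle risk of order $\delta^2$ allows about $n\delta^2$ large coefficients, and locating one of them requires information of order $\log(1/\delta)$. The same budget allows all remaining $\beta_j$ to be of size $\delta$. These act as additional Gaussian noise and reduce the available information to $I_\delta$.

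The estimator selects a sparsest coefficient vector whose residuals pass a collection of tests. An error that is spread over the observations is detected through $\Phi$. An error that is concentrated on few observations is sparse in two incoherent bases. Such errors are few enough to be detected by linear statistics without a logarithmic loss.

### 3.2 Implications

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $F$ is fixed and $p=n\to\infty$.*

*(i) If $I<\infty$, then $\mathcal R^*(F)\asymp\log n$. If $I=\infty$, then $\mathcal R^*(F)=o(\log n)$.*

*(ii) $\mathcal R^*(F)$ is bounded if and only if $\liminf_{\delta\downarrow0}I_\delta/\log(1/\delta)>0$.*

*(iii) The condition in (ii) holds if, for some $x_0$ and $c>0$, we have $F((x_0-c,x_0))=0$ and $F([x_0,x_0+x])\ge cx^2$ for $0<x<c$.*

Part (iii) covers the centered uniform, exponential, triangular, Rayleigh, Bernoulli and Poisson laws. It also covers the Pareto errors simulated in Peng (2025). The optimal all-subset MS risk lies between $R_n^*(\mu)$ and $2R_n^*(\mu)$, so the same orders hold for the risk inflation of variable selection.

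### 3.3 The role of the assumptions

**Theorem 2.** *Let $p=n$, and let $F$ be Student's law with $q>2$ degrees of freedom.*

*(i) For any orthogonal basis, bounded or not, such that each row of $U$ has at most $m$ non-zero entries,*
$$
\mathcal R^*(F)\ge c_q\,n^{2/q}m^{2/q-1}.
$$

*(ii) If $2<q<4$ and Assumption 2 holds, then $\mathcal R^*(F)\asymp n^{4/q-1}$, with constants depending on $q$ and $C_0$.*

Thus the fourth moment in Theorem 1 cannot be replaced by a lower one. Nor can $C_0$ be replaced by $n^\alpha$ for any $\alpha>0$. To see this, take a block-diagonal Hadamard basis with blocks of size $m\asymp n^{1-2\alpha}$, and take $q$ slightly above 4. Part (i) then gives a polynomial lower bound.

## 4 The exact constant

### 4.1 Fundamental limit

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Let $F$ be fixed, with an absolutely continuous density $f$ whose score $s=-f'/f$ satisfies*
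$$
\mathbb E\big[s(\epsilon_1)^2\log(2+|s(\epsilon_1)|)\big]<\infty. \tag{4.1}
$$
*As $p\to\infty$, with any $n\ge p$,*
$$
\mathcal R^*(F)\ge\Big[\frac2{\sigma^2I}+o(1)\Big]\log p. \tag{4.2}
$$
*If also $k\to\infty$ and $k/p\to0$, then*
$$
\inf_{\hat\mu}\sup_{\|\theta\|_0\le k}R_n(\hat\mu,\mu)\ge[2+o(1)]\frac{k\log(p/k)}{nI}. \tag{4.3}
$$

### 4.2 Attainability

Put $\ell=\log p$, $d=\lceil\log\ell\rceil$ and $t=d^2$. Fix a smooth non-increasing function $\varpi$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Let
$$
\chi(x)=\int_0^x\varpi(|u|-t)\,du,
$$
a smooth version of $\mathrm{clip}_t$. The *score-based Mallows averaging* (SMA) estimator has three steps.

**Step 1.** Compute a high-threshold fit and a low-threshold fit,
$$
\hat\mu^{H}=U\,\mathrm{soft}_\ell(z),\qquad \hat\mu^{L}=U\{z-\hat\kappa\chi(z)\},\qquad \hat\kappa=\frac1{\mathrm{av}(\chi'(z))\vee\frac12}.
$$
Combine them by thresholding in the observation domain:
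$$
\bar\mu=\hat\mu^H+\mathrm{soft}_{1/\ell}(\hat\mu^L-\hat\mu^H).
$$

**Step 2.** With $e=y-\bar\mu$, use (2.1) to form
$$
y^*=\bar\mu+\Phi(e),\qquad z^*=U^\top y^*,\qquad \hat V=V(e).
$$

**Step 3.** Let $k_j$ be the rank of $|z_j^*|$ in decreasing order, with ties broken by index. Let $\lambda_k=\{2\hat V\log(p/k)\}^{1/2}+\ell^{1/3}$. Minimize
$$
\|y^*-U(w\circ z^*)\|^2+2\sum_{j=1}^p\lambda_{k_j}^2w_j
$$
over $w\in[0,1]^p$. The solution is $\hat w_j=(1-\lambda_{k_j}^2/z_j^{*2})_+$. Set $\hat\mu_{\rm SMA}=U(\hat w\circ z)$.

The weights are applied to $z$, so SMA is a convex combination of the original least squares estimators. Its computation takes a fixed number of multiplications by $U$ or $U^\top$, one sort, and $O(nd^4)$ further operations.

Step 1 removes the obstacle described in Section 1.1. The error of $\hat\mu^H$ has small total energy but may have large entries. The error of $\hat\mu^L$ may have large energy, but apart from a negligible term its entries are small. The combination $\bar\mu$ has both good properties.

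**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and put $\delta_p=d^{-1/11}$. For all $n\ge p\ge p_0(\nu,C_0)$ and all $\theta\in\mathbb R^p$,*
$$
\big(\mathbb E\|\hat\mu_{\rm SMA}-\mu\|^2\big)^{1/2}\le\Big\{\frac{2+C\delta_p}{I_{\delta_p}}\;r\log\frac{ep}r\Big\}^{1/2}+C(\log p)^{1/3}(1+r)^{1/2}.
$$

**Corollary 2.** *Suppose Assumptions 1 and 2 hold, $F$ is fixed and $p\to\infty$. With the convention $1/\infty=0$,*
$$
\mathcal R(\hat\mu_{\rm SMA};F)\le\Big[\frac2{\sigma^2I}+o(1)\Big]\log p.
$$
*Under (4.1), it follows that*
$$
\mathcal R^*(F)\sim\mathcal R(\hat\mu_{\rm SMA};F)\sim\frac{2\log p}{\sigma^2I}.
$$
*SMA also attains (4.3) whenever $k\to\infty$ and $\log(p/k)/(\log p)^{2/3}\to\infty$.*

### 4.3 Comparison with Adap

The Adap estimator of Peng (2025) has the weights $(1-2\sigma^2\log p/z_j^2)_+$.

**Proposition 1.** *Suppose Assumption 2 holds. Let the errors be independent, not necessarily identically distributed, with mean zero, fixed variance $\sigma^2$ and fourth moments at most $\nu$. As $p\to\infty$, with any $n\ge p$, the maximum risk ratio of Adap is $[2+o(1)]\log p$.*

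Hence Adap needs neither a larger penalty nor a restriction on $p$. Its maximum ratio is asymptotically minimax only for normal errors, as Table 1 illustrates.

**Table 1.** Risk ratios for a bounded basis with $p=n\to\infty$.

| Error law | Adap | Minimax |
|---|---|---|
| Normal | $2\log n$ | $2\log n$ |
| Logistic | $2\log n$ | $(18/\pi^2)\log n$ |
| Student $t_5$ | $2\log n$ | $(8/5)\log n$ |
| Laplace | $2\log n$ | $\log n$ |
| Uniform, exponential, Poisson (centered) | $2\log n$ | $\asymp1$ |

## 5 Conclusion and discussion

For bounded orthogonal regressors and errors with four moments, the price of all-subset averaging is determined by the Fisher information of the errors at a range of resolutions. Not knowing the error distribution does not change the order of this price. In the regular case it does not change the constant either.

The results have several limitations. The estimator in Theorem 1 uses exhaustive search, and we do not know whether a bounded ratio can be attained in polynomial time. The lower bound in that theorem is proved only for $p=n$. The tuning sequences of SMA were chosen to keep the proofs short. They give slow convergence to the limiting constant, are not scale equivariant, and have not been tested numerically. Finally, Theorem 2 shows that for localized bases the answer must also depend on the tails of $F$.

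# Appendix

## A Preliminaries

Write $\bar r=1+r$ and $\Pi x=x-\mathrm{av}(x)\mathbf 1$. For a random vector $X$, let $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. The $l$-th largest absolute entry of $x$ is $|x|_{(l)}$, and $\|x\|_{[k]}$ is the Euclidean norm of the $k$ largest absolute entries.

The symbol $D$ denotes a quantity $Cd^A$, with an absolute exponent $A$, which may change from line to line. In the upper bounds we may assume that $n$ exceeds a constant, because full least squares suffices otherwise. A term-by-term comparison gives
$$
\sum_j(\beta_j^2\wedge T^2)\le(T^2+\sigma^2)r\qquad(T>0). \tag{A.1}
$$

### A.1 Truncation and order statistics

Let $\epsilon_i'$ be the centered version of $\epsilon_i1\{|\epsilon_i|\le n^{1/4}\}$. Put $\epsilon''=\epsilon-\epsilon'$, $\xi'=U^\top\epsilon'$ and $\xi''=U^\top\epsilon''$. Then
$$
|\epsilon_i'|\le2n^{1/4},\quad \mathbb E\epsilon_i'^4\le C,\quad 0\le\sigma^2-\mathbb E\epsilon_i'^2\le Cn^{-1/2},\quad \mathbb E|\epsilon_i''|^k\le Cn^{(k-4)/4}\ \ (1\le k\le4).
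$$
Expanding fourth powers and using independence gives $\mathbb E\xi_j''^4\le C/n$ and
$$
\mathbb E\|\xi''\|_4^4\le C,\qquad \mathbb E\|\epsilon''\|_1^4\le Cn. \tag{A.2}
$$

We use two elementary facts. If $X$ is centered and $|X|\le b$, then
$$
\mathbb Ee^X\le\exp(e^b\,\mathbb EX^2/2). \tag{A.3}
$$
If $\mathbb P(|X|>x)\le2e^{-x^2/(2\varsigma^2)}$ for all $x>0$, then
$$
\mathbb E(|X|-\lambda)_+^2\le4\varsigma^2e^{-\lambda^2/(2\varsigma^2)}. \tag{A.4}
$$

**Lemma 1.** *Let $\omega_1,\dots,\omega_n$ be independent and centered, with $\mathbb E\omega_i^2\le1$ and $|\omega_i|\le n^{1/3}$. Define $Y(\omega)\ge0$ by*
$$
Y(\omega)^2=\sum_{l=1}^p\Big(|U^\top\omega|_{(l)}-\sqrt{2\log(p/l)}-3\Big)_+^2.
$$
*Then $\mathbb EY(\omega)^2\le1$ for $n\ge n_0(C_0)$.*

*Proof.* Let $\zeta=U^\top\omega$, $m=l\wedge\lceil\log(ep)\rceil$ and $x_l^2=2\log(p/l)+8$. A signed sum $T$ of $m$ distinct coordinates of $\zeta$ is a linear form in $\omega$. Its coefficients have squared norm $m$ and are bounded by $mC_0n^{-1/2}$.

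Apply (A.3) to each summand of $x_lT$, with $b=C_0x_lmn^{-1/6}$. Since $x_l^2(e^b-1)\le2$ for large $n$, we obtain $\mathbb Ee^{x_lT}\le e^{m(x_l^2/2+1)}$.

If $|\zeta|_{(l)}>x$, then at least $\binom lm$ of the $2^m\binom pm$ signed sums exceed $mx$. By Markov's inequality,
$$
\mathbb P(|\zeta|_{(l)}>x_l+u)\le(2ep/l)^me^{m(1-x_l^2/2-x_lu)}\le e^{-m-x_lu}.
$$
Hence $\mathbb E(|\zeta|_{(l)}-x_l)_+^2\le e^{-m}$. These bounds sum to at most $\sum_{l\ge1}e^{-l}+e^{-1}<1$. ∎

In particular,
$$
\|U^\top\omega\|_{[k]}\le C\sqrt{k\log(en/k)}+Y(\omega)\qquad(k\le n). \tag{A.5}
$$
Applying the lemma to $\epsilon'/(1+\sigma)$ and using (A.2) also gives
$$
\mathbb E\sum_j\big(|\xi_j|-C\sqrt{\log(ep)}\big)_+^2\le C. \tag{A.6}
$$

### A.2 Properties of the score transform

Write $\phi=\phi_F$, $V=V_F$ and $\bar h=h-\mathbb E_Fh$. By construction, $V\ge1/D$, and $\phi,\phi',\phi''$ are bounded by $D$.

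The score of $\epsilon_1+\delta Z$ is $s_\delta(u)=\delta^{-1}\mathbb E[Z\mid\epsilon_1+\delta Z=u]$. By Jensen's inequality,
$$
\mathbb Es_\delta(\epsilon_1+\delta Z)^4\le3\delta^{-4}. \tag{A.7}
$$

**Lemma 2.** *Let $d\ge d_0(\nu)$ and $\delta=d^{-1/11}$.*

*(a) We have $\mathbb E\phi(\epsilon_1)=0$, $\mathbb E\phi'(\epsilon_1)=1$ and $\mathbb E\phi(\epsilon_1)^2\le V\le(1+C\delta)/I_\delta$.*

*(b) There is a random variable $M\ge0$, with $\mathbb P(M>u)\le De^{-u^2/2}$, such that the following holds simultaneously for all $x\in\mathbb R^n$. Let $G$ be the empirical law of $\epsilon+x$, and let $\alpha=a_G-a_F$. Then*
$$
\|\alpha\|+\big|\sqrt{V_G}-\sqrt V\big|\le Dn^{-1/2}(\|x\|+M), \tag{A.8}
$$
$$
\Phi(\epsilon+x)=x+\mathrm{av}(\epsilon)\mathbf 1+\Pi\big\{\phi(\epsilon+x)-x+\alpha^\top\bar h(\epsilon+x)\big\}. \tag{A.9}
$$

*Proof.* (a) We have $J_F=\max_a(2a^\top m_F-a^\top\Sigma_Fa)$. Therefore, for any $\psi=a^\top h+\text{const}$,
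$$
J_F\ge\mathbb E[2\psi'(\epsilon_1)-\psi(\epsilon_1)^2]-\|a\|^2/d. \tag{A.10}
$$
Let $\tilde s=\mathrm{clip}_{\delta^{-3}}(s_\delta)$ and $\psi_0(x)=\mathbb E\tilde s(x+\delta Z)$. Gaussian integration by parts gives $\mathbb E\psi_0'(\epsilon_1)=\mathbb E[\tilde ss_\delta]$, where the functions on the right are evaluated at $\epsilon_1+\delta Z$. By Jensen's inequality and (A.7),
$$
\mathbb E[2\psi_0'(\epsilon_1)-\psi_0(\epsilon_1)^2]\ge\mathbb E[2\tilde ss_\delta-\tilde s^2]\ge\mathbb E\big[s_\delta^21\{|s_\delta|\le\delta^{-3}\}\big]\ge I_\delta-3\delta^2.
$$
Moreover, $|\psi_0^{(k)}|\le C\delta^{-3-k}$ for $k\le4$.

Extend $\psi_0(x)\varpi(|x|-d)$ from $[-\pi d,\pi d]$ periodically. Its Fourier coefficients at frequency $j/d$ are at most $C\delta^{-7}(d/j)^4$. Let $\psi$ be the partial sum over $j\le d^2$. The error of this partial sum, and that of its derivative, are uniformly at most $C\delta^{-7}/d=C\delta^4$.

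Thus $2\psi'-\psi^2$ differs from $2\psi_0'-\psi_0^2$ by at most $C\delta$ on $[-d,d]$, and by at most $C\delta^{-6}$ elsewhere. Also $\mathbb P(|\epsilon_1|>d)\le\nu d^{-4}$, and $\|a\|^2\le2\delta^{-6}$ by Parseval's identity. Now (A.10) gives $J_F\ge I_\delta-C\delta$.

Since $I_\delta\ge c$, we get $V=1/J_F\le(1+C\delta)/I_\delta$ for large $d$. Finally, $a_F^\top m_F=1$ and $a_F^\top\Sigma_Fa_F=V$, which proves the other claims.

(b) Consider the entries of $h$, their pairwise products, and the entries of $h'/d$. These are at most $D$ functions, each bounded by 1 and $2d$-Lipschitz. Let $M$ be $\sqrt n$ times the largest deviation of their sample means at $\epsilon$ from their expectations. Hoeffding's inequality gives the tail bound.

The means of these functions under $G$ and $F$ differ by at most $n^{-1/2}(M+2d\|x\|)$. Both $\Sigma_G^{-1}$ and $\Sigma_F^{-1}$ have norm at most $d$. Hence $a_G$ and $\sqrt{V_G}$ are $D$-Lipschitz in these means, which proves (A.8). Identity (A.9) follows from $\phi_G(e)=\Pi\{a_G^\top\bar h(e)\}$ with $e=\epsilon+x$. ∎

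### A.3 A Bayes risk bound

**Lemma 3.** *Let $f$ be an absolutely continuous density with score $s$ and Fisher information $I_f<\infty$. Let $0<\eta\le1/4$, $0<\pi\le1/2$ and $a^2=2(1-3\eta)\log(1/\pi)/I_f$. Suppose $y=aUB+\epsilon$, where the $B_j$ are i.i.d. Bernoulli$(\pi)$ and the $\epsilon_i$ are i.i.d. from $f$, independently of $B$. Then every estimator satisfies*
$$
\mathbb E\|\hat\beta-aB\|^2\ge p\pi a^2\Big\{1-4\pi^\eta-\frac{40}{\eta^2\log(1/\pi)}-\frac{a^2}{\eta^2}\,\mathbb E_f\Big[s^21\Big\{|s|>\frac{\eta\sqrt n}{2C_0a}\Big\}\Big]\Big\}.
$$

*Proof.* Fix $j$ and reveal all other coordinates of $B$. Put $u_i=aU_{ij}$, $g=\sqrt f$ and $W_i=g(\epsilon_i+u_i)/g(\epsilon_i)-1$. When $B_j=1$, the log-likelihood ratio of $B_j=1$ against $B_j=0$ equals $-2\sum_i\log(1+W_i)$.

The function $g$ is absolutely continuous, with $g'=-sg/2$. Hence
$$
H_i^2:=\int\{g(x+u_i)-g(x)\}^2dx\le I_fu_i^2/4,\qquad \mathbb EW_i=-H_i^2/2,\qquad \mathbb EW_i^2\le H_i^2.
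$$

We first bound $\mathbb P(|W_i|>\eta)$ when $u_i\ne0$. On the interval between $x$ and $x+u_i$, let $K(x)$ be the maximum of $|g-g(x)|$. Let $Q(x)$ be the integral of $|g'|1\{|s|>\eta/(2|u_i|)\}$ over the same interval. Then $K\le\eta(g+K)/4+Q$, so $K>\eta g$ implies $Q\ge\eta g/2$. By the Cauchy–Schwarz inequality,
$$
\mathbb P(|W_i|>\eta)\le\frac4{\eta^2}\int Q^2\le\frac{u_i^2}{\eta^2}\,\mathbb E_f\big[s^21\{|s|>\eta/(2|u_i|)\}\big].
$$
The sum over $i$ is at most the last term in the statement.

Put $A=I_fa^2/4$, so that $A\ge\log(1/\pi)/8$. By Chebyshev's inequality, both $-2\sum_iW_i$ and $\sum_iW_i^21\{|W_i|\le\eta\}$ are at most $(1+\eta)A$, except with probability $5/(\eta^2A)$. For $|w|\le\eta$ we have $2\log(1+w)\ge2w-(1+\eta)w^2$. Outside the exceptional events, the log-likelihood ratio is therefore at most
$$
2(1+2\eta)A\le(1-\eta)\log(1/\pi).
$$
The posterior probability of $B_j=1$ is then at most $2\pi^\eta$. So the posterior mean of $aB_j$ has squared error at least $a^2(1-4\pi^\eta)$. Multiply by $\mathbb P(B_j=1)$ and sum over $j$. ∎

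## B Proof of the results in Section 3

### B.1 Proof of Theorem 1(i)

A *scale* is a power of two $k$ with $1\le k\le c_1n$. At scale $k$, put
$$
L=\log(en/k),\qquad \tau=e^{-L/5},\qquad d=\lfloor e^{c_2L}\rfloor,
$$
$$
\mathcal U_k=\big\{u\in\mathbb Z^p:\|u\|_0\le2k,\ \|u\|\le2C_1\sqrt{kL}\big\}.
$$
The constant $C_1$ is fixed in Section B.1.4. Counting supports and lattice points gives $\log|\mathcal U_k|\le CkL$.

We choose the absolute constant $c_2$ so small that each of the finitely many factors $D$ below is at most $Ce^{L/10}$. The constant $c_1$ is chosen last and makes $L$ as large as needed. In particular, $\tau DL\le1$. Lemma 2(a) applies with $\log(1/\delta)\asymp L$ and $\delta\ge n^{-1/2}$, so
$$
1+LV\le C\rho_n(F). \tag{B.1}
$$

#### B.1.1 Errors concentrated on few observations

**Lemma 4.** *For each scale there is a set $\mathcal P_k\subset\mathbb R^p$, whose elements satisfy $\|\pi\|\le2$ and $\|\pi\|_0\le2048k$, such that*
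$$
\big\|(Uu)\circ1\{|Uu|>\tau\}\big\|\le\max_{\pi\in\mathcal P_k}\langle\pi,u\rangle+\|u\|/4\qquad(u\in\mathcal U_k).
$$
*If $k<L^4$, then $\mathcal P_k=\{0\}$. Otherwise $\log|\mathcal P_k|\le Ck/L^3$.*

*Proof.* If $k<L^4$, then $\|Uu\|_\infty\le C_0\sqrt{2k/n}\,\|u\|\le CL^{5/2}e^{-L/2}\le\tau$, and there is nothing to prove.

Let $k\ge L^4$. Include $0$ in $\mathcal P_k$, and consider a $u$ for which the left side is positive. It equals $\langle U^\top x,u\rangle$ for a unit vector $x$ with at most $m=4C_1^2kL/\tau^2$ non-zero entries.

Since $\|x\|_1\le\sqrt m$, the vector $x$ is the mean of a random vector that takes the values $0$ and $\pm\sqrt m$ times a coordinate vector. Let $\tilde x$ be the average of $N=\lceil k/L^4\rceil$ independent copies. Put $\lambda=(512k)^{-1/2}$. By Hoeffding's inequality, each entry of $U^\top(\tilde x-x)$ satisfies the hypothesis of (A.4) with
$$
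\varsigma^2=\frac{C_0^2m}{nN}\le\frac{CL^5e^{-3L/5}}k\le\frac{\lambda^2}{2L}.
$$
Hence $\mathbb E\|\mathrm{soft}_\lambda(U^\top(\tilde x-x))\|^2\le2n\lambda^2e^{-L}\le1/256$. For some realization, therefore,
$$
U^\top\tilde x=U^\top x+v_1+v_2,\qquad \|v_1\|_\infty\le\lambda,\quad \|v_2\|\le1/16.
$$
Take $\pi=\mathrm{soft}_{2\lambda}(U^\top\tilde x)$. Then $|\pi|\le(|U^\top x+v_2|-\lambda)_+$ coordinatewise, so $\|\pi\|\le2$ and $\|\pi\|_0\le4/\lambda^2$. Also
$$
\langle U^\top x-\pi,u\rangle\le(3\lambda\sqrt{2k}+1/16)\|u\|=\|u\|/4.
$$
There are at most $\binom{2n+N}N\le(3en/N)^N\le e^{Ck/L^3}$ possible values of $\tilde x$. ∎

#### B.1.2 The estimator

For $u\in\mathcal U_k$ write $c_u=\mathrm{clip}_\tau(Uu)$. A vector $b\in\mathbb Z^p$ *passes at scale $k$* if the following three conditions hold, with $\Phi$ and $V(\cdot)$ computed using the $d$ of that scale.

- **(T1)** $\|z-b\|_{[2k]}\le C_1\sqrt{kL}$.
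- **(T2)** $|\langle\pi,z-b\rangle|\le C_2\sqrt k$ for all $\pi\in\mathcal P_k$.
- **(T3)** For all $u\in\mathcal U_k$,
$$
|\langle c_u,\Phi(y-Ub)\rangle|\le C_3\Big[\sqrt{k\{1+LV(y-Ub)\}}\,\|u\|+k\Big].
$$

Let $\hat k$ be the smallest scale for which some $b$ with $\|b\|_0\le\hat k$ passes at all scales $k\ge\hat k$. Let $\hat b$ be the first such $b$ in a fixed enumeration of $\mathbb Z^p$. If there is none, put $\hat b=z$.

Let $\hat\beta_j$ be the point between $0$ and $z_j$ that is closest to $\hat b_j$. Then $\hat\mu=U\hat\beta$ is an MA estimator, and
$$
|\hat\beta_j-\beta_j|\le|\hat b_j-\beta_j|+|\beta_j|\wedge|\xi_j|.
$$
By (A.1), it suffices to prove that $\mathbb E\|\hat b-\beta\|^2\le C\rho_n(F)\bar r$.

#### B.1.3 Good events

Round $\beta$ to a nearest integer vector $b^\circ$, and put $v=U(\beta-b^\circ)$. By (A.1),
$$
k_0:=\max\{1,\|b^\circ\|_0,\|v\|^2\}\le C\bar r.
$$
For each scale $k\ge k_0$, let $\mathcal E_k$ be the intersection of the following three events.

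**(E1)** $W\le k$, where $W=\|\xi''\|_4^4+n\,\mathrm{av}(\epsilon)^2+Y(\epsilon'/(1+\sigma))^2$.

Since scales are powers of two, $\sum_kk\,\mathbb P(W>k)\le2\mathbb EW\le C$.

**(E2)** $|\langle\pi,\xi'\rangle|\le C\sqrt k$ for all $\pi\in\mathcal P_k$.

Only $k\ge L^4$ matters here. Let $\epsilon^\flat$ be the centered truncation of $\epsilon$ at level $L$. Hoeffding's inequality and a union bound give $\max_\pi|\langle U\pi,\epsilon^\flat\rangle|\le C\sqrt k$, except with probability $2e^{-k/L^2}\le2e^{-\sqrt k}$.

The entries of $\epsilon'-\epsilon^\flat$ have variance at most $\nu/L^2$ and are bounded by $2n^{1/4}$. Apply Lemma 1 and (A.5) to $L(\epsilon'-\epsilon^\flat)/(1+\sqrt\nu)$. This gives $\|U^\top(\epsilon'-\epsilon^\flat)\|_{[k]}\le C\sqrt k$, except with probability $1/(kL^2)$. Since $|\langle\pi,x\rangle|\le C\|x\|_{[k]}$ for every $x$, event (E2) fails with probability at most $2e^{-\sqrt k}+1/(kL^2)$.

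**(E3)** $M\le C\sqrt{kL}$, and for all $u\in\mathcal U_k$, both $x\in\{v,v+Uu\}$ and every entry $\bar h_m$ of $\bar h$,
$$
\begin{aligned}
|\langle\Pi c_u,\phi(\epsilon)\rangle|&\le C\sqrt{VkL}\,\|u\|+\tau DkL,\\
|\langle\Pi c_u,(\phi'(\epsilon)-1)\circ x\rangle|&\le\tau DkL,\\
|\langle\Pi c_u,\bar h_m(\epsilon)\rangle|&\le C\sqrt{kL}\,\|u\|.
\end{aligned}
$$
Here $x$ and $c_u$ are deterministic, with $\|x\|\le C\sqrt{kL}$, $\|\Pi c_u\|\le\|u\|$ and $\|\Pi c_u\|_\infty\le2\tau$. Apply Bernstein's inequality to the first line and Hoeffding's inequality to the other two. There are at most $e^{CkL}$ inequalities. With suitable constants, (E3) therefore fails with probability at most $e^{-k}$.

The sum of $L^{-2}$ over all scales is bounded. Altogether,
$$
\sum_{k\ge k_0}k\,\mathbb P(\mathcal E_k^c)\le C. \tag{B.2}
$$

#### B.1.4 Completing the proof

Work on $\mathcal E_k$, and take $u$ and $x$ as in (E3). By (A.8),
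$$
\|\alpha\|+\big|\sqrt{V(\epsilon+x)}-\sqrt V\big|\le D\sqrt L\,e^{-L/2}.
$$
In particular, $1+LV(\epsilon+x)\asymp1+LV$. Take the inner product of (A.9) with $c_u$, and expand $\phi(\epsilon+x)$ to first order. Besides the first two quantities in (E3), three error terms arise:

- The term with $\mathrm{av}(\epsilon)$ is at most $\sqrt k\|u\|$, by (E1).
- The Taylor remainder is at most $\tau D\|x\|^2\le k$.
- The term with $\alpha$ is at most $D\|\alpha\|(\sqrt{kL}+\|x\|)\|u\|\le\sqrt k\|u\|$.

It follows that
$$
|\langle c_u,\Phi(\epsilon+x)\rangle-\langle c_u,x\rangle|\le C\big[\sqrt{k(1+LV)}\,\|u\|+k\big]. \tag{B.3}
$$

We have $\|\xi''\|_{[k]}\le k^{1/4}\|\xi''\|_4\le\sqrt k$ and $\|v\|\le\sqrt k$. Thus (E1), (E2) and (A.5) show that $b^\circ$ satisfies (T1) and (T2) for suitable $C_1$ and $C_2$. By (B.3) with $x=v$, it satisfies (T3) for suitable $C_3$. These constants are chosen in the order $C_1,C_2,C_3$.

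Now suppose that $b$ passes at scale $k$ and $\|b\|_0\le k$. By (T1), $u=b^\circ-b$ belongs to $\mathcal U_k$. Moreover $y-Ub=\epsilon+v+Uu$. Combining (T3), (B.3) and (B.1) gives
$$
\big\|(Uu)\circ1\{|Uu|\le\tau\}\big\|^2\le\langle c_u,Uu\rangle\le C\sqrt{k\rho_n(F)}\,\|u\|+Ck.
$$
By (T2) and Lemma 4, the rest of $Uu$ has norm at most $2C_2\sqrt k+\|u\|/4$. Adding the squares yields
$$
\|u\|^2\le C\sqrt{k\rho_n(F)}\,\|u\|+Ck+\|u\|^2/8.
$$
Therefore
$$
\|b-\beta\|^2\le C\rho_n(F)k. \tag{B.4}
$$

Let $K$ be the smallest power of two such that $K\ge k_0$ and $\mathcal E_k$ holds at every scale $k\ge K$. The second condition is vacuous when $K>c_1n$. By (B.2), $\mathbb EK\le C\bar r$.

If $K\le c_1n$, then $b^\circ$ passes at all scales from $K$ on. Hence $\hat k\le K$, and (B.4) applies to $\hat b$ with $k=K$.

If $K>c_1n$, then either $\hat b=z$, or (T1) at the largest scale gives $\|\hat b-z\|^2\le Cn$. In both cases
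$$
\|\hat b-\beta\|^2\le Cn+2\|\epsilon\|^2\le CK+2n^{-1}(\|\epsilon\|^2-n\sigma^2)^2.
$$
The last term has expectation at most $2\nu$. Taking expectations completes the proof. ∎

### B.2 Proof of Theorem 1(ii)

The upper bound follows from part (i). In this subsection, constants may depend on $\sigma$.

First take the prior $\mu\sim N(0,\mathrm{Id}_n)$. The Bayes risk per coordinate is $\mathbb E\,\mathrm{Var}(\epsilon_1\mid\epsilon_1+Z)$. Let $\varphi$ be the standard normal density, let $f_1\le(2\pi)^{-1/2}$ be the density of $\epsilon_1+Z$, and put $X=\epsilon_1-\epsilon_2$. This Bayes risk equals
$$
\frac12\int\frac{\mathbb E[X^2\varphi(u-\epsilon_1)\varphi(u-\epsilon_2)]}{f_1(u)}\,du\ \ge\ \frac{\mathbb E[X^2e^{-X^2/4}]}{2\sqrt2}\ \ge\ \frac{\sigma^2}{\sqrt2}e^{-\nu/\sigma^2}.
$$
The last step is Jensen's inequality under the law weighted by $X^2$. Since $r\le n$, we obtain $\mathcal R^*(F)\ge c$.

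It remains to show that $\log(1/\delta)/I_\delta\le C\{1+\mathcal R^*(F)\}$. Replacing $\delta$ by $\delta^{1/4}$ reduces the left side by a factor of at most 4, so we may assume $\delta\ge n^{-1/8}$. We may also assume that $\delta$ is below a small constant, which forces $n$ to be large.

Let $a^2=\log(1/\delta)/I_\delta$, so that $a^2\le C\log n$. Take the prior $\beta=aB+\delta\mathbf Z$, where the $B_j$ are i.i.d. Bernoulli$(\delta^2)$ and $\mathbf Z$ is an independent standard normal vector. Since $U$ is square,
$$
y=aUB+(\epsilon+\delta U\mathbf Z),
$$
and the term in parentheses has i.i.d. entries with law $F*N(0,\delta^2)$.

Apply Lemma 3 with $\pi=\delta^2$ and $\eta=1/4$. By (A.7), its last error term is at most $Ca^4/(n\delta^4)\le Cn^{-1/2}\log^2n$. Hence $\mathbb E\|\hat\beta-aB\|^2\ge n\delta^2a^2/2$ for $\hat\beta=U^\top\hat\mu$.

Under this prior, $\mathbb E[\sigma^2r]\le(1+\sigma^2)n\delta^2$. Every estimator therefore satisfies
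$$
n\delta^2a^2/2\le2\mathcal R(\hat\mu;F)\{1+(1+\sigma^2)n\delta^2\}+2n\delta^2.
$$
Divide by $n\delta^2\ge1$. ∎

### B.3 Proof of Corollary 1

Parts (i) and (ii) follow from Theorem 1 and the convergence $I_\delta\uparrow I$.

For (iii), translate so that $x_0=0$, and put $w=\sqrt\delta$. Let $\psi(u)=1/(u+2w)$ for $u\ge-w$, let $\psi(u)=0$ for $u\le-2w$, and interpolate linearly.

For small $\delta$, the variable $X=\epsilon_1+\delta Z$ falls in $(-2w,-w)$ with probability at most $2e^{-1/(2\delta)}$. Outside this interval, $-\psi'=\psi^2$. Thus $-\mathbb E\psi'(X)=A+o(1)$, where $A=\mathbb E\psi(X)^2$. Restricting to $-1\le Z\le0$ gives
$$
A\ge\frac14\int_0^\infty\frac{2F([0,x])}{(x+2w)^3}\,dx\ge c'\log(1/\delta).
$$
Integration by parts and the Cauchy–Schwarz inequality give $I_\delta\ge\{\mathbb E\psi'(X)\}^2/A$, which proves the claim. ∎

### B.4 Proof of Theorem 2

Constants here may depend on $q$.

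(i) Let $\varrho=\mathcal R(\hat\mu;F)<\infty$. The prior $N(0,\mathrm{Id}_n)$ has positive Bayes risk per coordinate, so $\varrho\ge c$. Put
$$
\lambda^2=16\varrho(1+\sigma^2m)+4\sigma^2\le C\varrho m.
$$
Fix $i$. Let $\mu_i$ be uniform on $[\lambda,2\lambda]$, and let all other entries of $\mu$ vanish. Then $r\le m$. By Chebyshev's inequality, the event $A_i=\{\hat\mu_i\ge\lambda/2,\ |y_i|\le3\lambda\}$ has probability at least $1/2$.

Under this mixture, the density of $y_i$ is at most $1/\lambda$. Under $\mu=0$, it is at least $c\lambda^{-q-1}$ on $[-3\lambda,3\lambda]$. The other observations are independent of $y_i$ and have the same law in both cases. Hence $\mathbb P_0(A_i)\ge c\lambda^{-q}$, and
$$
\varrho\ge\mathbb E_0\|\hat\mu\|^2\ge cn\lambda^{2-q}\ge cn(\varrho m)^{1-q/2}.
$$
Solving for $\varrho$ proves (i).

(ii) The lower bound is (i) with $m=n$. For the upper bound, use soft thresholding at $\lambda=n^{2/q-1/2}$. We have
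$$
|\mathrm{soft}_\lambda(z_j)-\beta_j|\le|\beta_j|\wedge2\lambda+(|\xi_j|-\lambda)_+.
$$
Truncate the symmetric errors at $A=n^{2/q}=\lambda\sqrt n$. The discarded part has expected squared norm at most $CnA^{2-q}=C\lambda^2$.

Let $\tilde\xi$ be the coefficient vector of the truncated errors. Fix $k>4$ such that $\lambda^k\ge n$. Rosenthal's inequality gives
$$
\mathbb E|\tilde\xi_j|^k\le C(1+n^{1-k/2}A^{k-q})\le C\lambda^k/n.
$$
Since $(|x|-\lambda)_+^2\le\lambda^{2-k}|x|^k$, we obtain $\mathbb E\sum_j(|\xi_j|-\lambda)_+^2\le C\lambda^2$. By (A.1), the total squared error has expectation at most $C\lambda^2\bar r$. ∎

## C Proof of the results in Section 4

### C.1 Proof of Theorem 3

Fix $\eta\in(0,1/4]$, and apply Lemma 3 with $\pi=(1-\eta)k/p$. Here $a^2=O(\log n)$. By (4.1),
$$
\mathbb E_f\big[s^21\{|s|>n^{1/3}\}\big]=o(1/\log n).
$$
The Bayes risk is therefore at least $[1-\eta-o(1)]ka^2$.

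Given $\hat\mu$, project $U^\top\hat\mu$ onto the ball of radius $a\sqrt k$. On the event $\{\|B\|_0\le k\}$, this does not increase the loss. On its complement, the loss is at most $4a^2\|B\|_0$. By Chebyshev's inequality, the complement has probability $o(1)$. By the Cauchy–Schwarz inequality, it contributes $o(ka^2)$ to the Bayes risk.

Letting $\eta\downarrow0$ proves (4.3). Taking $k=\lceil\log p\rceil$ and using $r\le k$ proves (4.2). ∎

### C.2 Proof of Theorem 4

Put $\kappa=1/\mathbb E\chi'(\sigma Z)$, $g(x)=x-\kappa\chi(x)$ and $\gamma=e^{-t}$. Then $0\le\kappa-1\le C\gamma$, and $\gamma$ tends to zero faster than every power of $1/\ell$. Moreover,
$$
|g'(x)|\le C\gamma+C1\{|x|\ge t\},\qquad |g^{(k)}(x)|\le C1\{|x|\ge t\}\le C\gamma e^{|x|}\quad(2\le k\le5). \tag{C.1}
$$
Because $g$ is odd, and by the choice of $\kappa$,
$$
\mathbb Eg^{(k)}(\sigma Z)=0\qquad(k=0,1,2). \tag{C.2}
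$$

#### C.2.1 The noise of the low-threshold fit

We need two inequalities for a function $Q$ of independent variables $X_1,\dots,X_n$. Let $\mathbb E_i$ and $\mathrm{Var}_i$ integrate over $X_i$ alone. The first is, for $q\ge2$,
$$
\|Q-\mathbb EQ\|_{L^q}\le Cq\Big\{\Big\|\Big(\sum_i\mathrm{Var}_iQ\Big)^{1/2}\Big\|_{L^q}+n^{1/q}\max_i\|Q-\mathbb E_iQ\|_{L^q}\Big\}. \tag{C.3}
$$
To derive it, let $\mathcal F_i=\sigma(X_1,\dots,X_i)$ and $d_i=\mathbb E[Q-\mathbb E_iQ\mid\mathcal F_i]$. The martingale Rosenthal inequality (Pinelis, 1994, Theorem 4.1) states that
$$
\Big\|\sum_id_i\Big\|_{L^q}\le C\sqrt q\,\Big\|\sum_i\mathbb E[d_i^2\mid\mathcal F_{i-1}]\Big\|_{L^{q/2}}^{1/2}+Cq\Big\|\max_i|d_i|\Big\|_{L^q}.
$$
Now use $\mathbb E[d_i^2\mid\mathcal F_{i-1}]\le\mathbb E[\mathrm{Var}_iQ\mid\mathcal F_{i-1}]$ and the dual Doob inequality (Garsia, 1973). The latter says that $\|\sum_i\mathbb E[A_i\mid\mathcal F_{i-1}]\|_{L^u}\le u\|\sum_iA_i\|_{L^u}$ for $A_i\ge0$ and $u\ge1$.

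For the second inequality, suppose that $\mathbb EX_i^4\le C$. Suppose also that $|\partial_i^2Q|\le H$ as the $i$-th argument runs over an interval containing $0$ and the range of $X_i$. Moving that argument from $0$ to $x$ changes $Q$ by at most $|x|\{|\partial_iQ(X)|+H(|x|+|X_i|)\}$. Hence
$$
\mathrm{Var}_iQ\le C\{(\partial_iQ)^2+H^2(1+X_i^2)\}. \tag{C.4}
$$

**Lemma 5.** *For $p\ge p_0$, we have $\mathbb E\|\mathrm{soft}_{\ell^{-2}}(Ug(\xi))\|^2\le C$.*

*Proof.* We repeatedly use $(|x|-b)_+^2\le x^4/b^2$. If $p\le n^{1/4}$, then $|g(x)|\le C|x|$ gives
$$
\mathbb E\|Ug(\xi)\|_4^4\le C(p/n)\,\mathbb E\|\xi\|^4\le Cp^3/n\le C\ell^{-4},
$$
which suffices.

Now let $p>n^{1/4}$, and put $q=\lceil4\log n\rceil\le C\ell$. Write $\Lambda$ for a quantity $C\ell^A$ with an absolute exponent $A$.

*Counting large coefficients.* Let $N=\#\{j:|\xi_j'|\ge t-1\}$. Then $\sqrt N\le\|\mathrm{soft}_{t-2}(\xi')\|$. The right side is a convex 1-Lipschitz function of $\epsilon'$. Its second moment is at most $Cp\gamma$, because (A.3) gives $\mathbb Ee^{|\xi'_j|}\le C$.

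A convex 1-Lipschitz function of independent variables with ranges of length $b$ exceeds its mean by $u$ with probability at most $e^{-u^2/(2b^2)}$ (Boucheron et al., 2013, Theorem 6.10). Apply this with $b=4n^{1/4}$ to the function above and to $\|\epsilon'\|$. Since $n^{-1/4}\le\sqrt\gamma$ for large $p$, we get
$$
\big\|\sqrt{N/n}\big\|_{L^{2q}}\le\Lambda\sqrt\gamma,\qquad \|\epsilon'\|_{L^{2q}}\le C\sqrt n. \tag{C.5}
$$

*A recursion.* For deterministic $c\in[-1,1]^p$ and $0\le k\le3$, define
$$
Q_{k,c}=n^{-1/2}\sum_jc_jg^{(k)}(\xi_j'),\qquad m_k=\sup_c\|Q_{k,c}\|_{L^q}.
$$
By (C.1) and (C.5), $m_3\le\Lambda\sqrt{\gamma n}$. We claim that
$$
m_k\le\Lambda\big(\sqrt\gamma+n^{-1/4}m_{k+1}\big)\qquad(k=0,1,2). \tag{C.6}
$$

Fix $Q=Q_{k,c}$. To bound its mean, replace the summands $U_{ij}\epsilon_i'$ of $\xi_j'$, one at a time, by independent normal variables with variances $\sigma^2U_{ij}^2$. Every intermediate sum $W$ satisfies $\mathbb Ee^{|W|}\le C$. By Taylor's formula and (C.1), the $i$-th replacement changes $\mathbb Eg^{(k)}$ by at most $C\gamma(n^{-1/2}U_{ij}^2+|U_{ij}|^3)$. With (C.2), this gives $|\mathbb Eg^{(k)}(\xi_j')|\le C\gamma n^{-1/2}$, and so $|\mathbb EQ|\le C\gamma$.

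Next regard $Q$ as a function of $\epsilon'$. We have
$$
\partial_iQ=n^{-1/2}\sum_jc_jU_{ij}g^{(k+1)}(\xi_j').
$$
Boundedness of the basis gives $\|\partial_iQ\|_{L^q}\le C_0n^{-1/2}m_{k+1}$. Orthogonality gives $\|\nabla Q\|^2\le C(\gamma^2+N/n)$.

Changing one $\epsilon_i'$ within $[-2n^{1/4},2n^{1/4}]$ moves each $\xi_j'$ by at most 1. Hence $|\partial_i^2Q|\le CNn^{-3/2}$ on that whole segment. By (C.4) and Taylor's formula,
$$
\Big(\sum_i\mathrm{Var}_iQ\Big)^{1/2}\le C\gamma+C\sqrt{N/n}\,\big(1+\|\epsilon'\|/\sqrt n\big),\qquad |Q-\mathbb E_iQ|\le Cn^{1/4}|\partial_iQ|+CN/n.
$$
Inserting these bounds and (C.5) into (C.3) proves (C.6). Applying (C.6) three times gives
$$
m_2\le\Lambda\sqrt\gamma\,n^{1/4},\qquad m_1\le\Lambda\sqrt\gamma,\qquad m_0\le\Lambda\sqrt\gamma.
$$

*Restoring the large errors.* Write
$$
Ug(\xi)=Ug(\xi')+K\epsilon''+R,\qquad K=U\,\mathrm{diag}(g'(\xi'))\,U^\top.
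$$
Here $\|K\|_{\rm op}\le C$, and $\mathbb E\|R\|^2\le C\,\mathbb E\|\xi''\|_4^4\le C$. Put $b=\ell^{-2}/2$. For large $p$,
$$
\|(Ug(\xi'))_i\|_{L^q}\le C_0m_0\le b/e,\qquad \|K_{il}\|_{L^q}\le C_0^2n^{-1/2}m_1\le n^{-1/2}b/e.
$$
The first bound gives $\mathbb E\|\mathrm{soft}_b(Ug(\xi'))\|^2\le nb^2e^{-q}\le1$.

The second shows that $\max_{i,l}|K_{il}|\le bn^{-1/2}$, except with probability $n^{-2}$. When this holds,
$$
\|\mathrm{soft}_b(K\epsilon'')\|^2\le b^{-2}\|K\epsilon''\|_\infty^2\|K\epsilon''\|^2\le Cn^{-1}\|\epsilon''\|_1^4.
$$
On the exceptional event, use $\|K\epsilon''\|^2\le C\|\epsilon''\|_1^2$ and the Cauchy–Schwarz inequality. By (A.2), both contributions have bounded expectation. ∎

#### C.2.2 The error of the pilot estimator

**Lemma 6.** *We have $\mu-\bar\mu=v+\Delta$, where $v$ is deterministic and*
$$
\|v\|_\infty\le1/\ell,\qquad \|v\|\le C\ell\sqrt r,\qquad \|\Delta\|_{L^2}\le Ct\sqrt{\bar r}.
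$$

*Proof.* Let $S=\{j:|\beta_j|>t\}$ and $u=U\,\mathrm{clip}_\ell(\beta)$. By (A.1),
$$
|S|\le(1+\sigma^2/t^2)r,\qquad \|\beta_{S^c}\|\le Ct\sqrt r,\qquad \|u\|\le C\ell\sqrt r. \tag{C.7}
$$
The difference $|\mathrm{soft}_\ell(z_j)-\mathrm{soft}_\ell(\beta_j)|$ is at most $|\xi_j|$ on $S$, and at most $(|\xi_j|-\ell/2)_+$ off $S$. By (A.6),
$$
\mu-\hat\mu^H=u+\Delta_1,\qquad \|\Delta_1\|_{L^2}\le C\sqrt{\bar r}.
$$

We next control $\hat\kappa$. As a function of $\epsilon$, the sum $Q=\sum_j\chi'(\xi_j)$ satisfies $\|\nabla Q\|^2\le Cp$ and $|\partial_i^2Q|\le Cp/n$. The Efron–Stein inequality and (C.4) give $\mathrm{Var}\,Q\le Cp$. Replacing the errors by normal variables one at a time gives $|\mathbb EQ-p/\kappa|\le Cp/\sqrt n\le C\sqrt p$. Also
$$
\sum_j|\chi'(z_j)-\chi'(\xi_j)|\le C\sum_j(|\beta_j|\wedge1)\le C\sqrt{pr}.
$$
Together these bounds give $\|\hat\kappa-\kappa\|_{L^2}\le C\sqrt{\bar r/p}$.

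Since $|\chi|\le t+1$ and $\|\chi(z)-\chi(\xi)\|\le Ct\sqrt r$, the vector $\hat\mu^L-\mu=U\{\xi-\hat\kappa\chi(z)\}$ is within $Ct\sqrt{\bar r}$ of $Ug(\xi)$ in $L^2$. By Lemma 5,
$$
\hat\mu^L-\mu=\Gamma+\Delta_2,\qquad \|\Gamma\|_\infty\le\ell^{-2},\quad \|\Delta_2\|_{L^2}\le Ct\sqrt{\bar r}.
$$

Take $v=\mathrm{clip}_{1/\ell}(u)$. By the definition of $\bar\mu$,
$$
\Delta=\Delta_1+\mathrm{soft}_{1/\ell}(u)-\mathrm{soft}_{1/\ell}(u+\Gamma+\Delta_1+\Delta_2).
$$
Adding $\Gamma$ changes $\mathrm{soft}_{1/\ell}(u)$ only where $|u_i|\ge1/(2\ell)$. There the change is at most $\ell^{-2}\le2|u_i|/\ell$. Hence $\|\Delta\|\le2\|\Delta_1\|+\|\Delta_2\|+2\|u\|/\ell$. ∎

#### C.2.3 Expansion of the pseudo-response

Apply Lemma 2(b) with $x=v+\Delta$, and put $\eta=Dn^{-1/2}(\|\Delta\|+M)$. Then
$$
\|\alpha\|+\big|\sqrt{\hat V}-\sqrt V\big|\le D/\ell+\eta,\qquad n\,\mathbb E\eta^2\le D\bar r. \tag{C.8}
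$$
Write $\alpha=\alpha_1+\alpha_2$, with $\|\alpha_1\|\le D/\ell$ and $\|\alpha_2\|\le\eta$. By (A.9) and Taylor's formula,
$$
y^*-\mu=\mathrm{av}(\epsilon)\mathbf 1+\Pi\{\phi(\epsilon)+\omega+R\},\qquad \omega=(\phi'(\epsilon)-1)\circ v+\alpha_1^\top\bar h(\epsilon),
$$
where $\|R\|\le D(\|\Delta\|+\|v\|/\ell+\sqrt n\,\eta)$. Thus $\|R\|_{L^2}\le D\sqrt{\bar r}$.

Because $v$ is deterministic, $\omega$ is a linear combination of at most $D$ vectors, each having independent centered entries bounded by 1. The coefficients of this combination are random but bounded by $D/\ell$. For each such vector $\tilde\omega$, Hoeffding's inequality and (A.4) give
$$
\mathbb E\|\mathrm{soft}_{\sqrt{2\ell}}(U^\top\tilde\omega)\|^2\le4,\qquad n\,\mathbb E\,\mathrm{av}(\tilde\omega)^2\le1.
$$
The vectors $\mathrm{av}(\epsilon)\mathbf 1$ and $\mathrm{av}(\phi(\epsilon))\mathbf 1$ also have bounded $L^2$ norm. Since $D/\sqrt\ell\to0$, we conclude that
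$$
z^*=\beta+\zeta+N_1+N_2,\qquad \zeta=U^\top\phi(\epsilon),\quad \|N_1\|_\infty\le1,\quad \|N_2\|_{L^2}\le D\sqrt{\bar r}. \tag{C.9}
$$
Similarly, (C.8) gives
$$
\Big|\lambda_k-\sqrt{2V\log(p/k)}-\ell^{1/3}\Big|\le1+\eta_k,\qquad \eta_k=\eta\sqrt{2\log(p/k)}, \tag{C.10}
$$
where $\mathbb E\sum_k\eta_k^2\le2p\,\mathbb E\eta^2\le D\bar r$. Note that $V\le C$, and that Lemma 1 applies to $\phi(\epsilon)/\sqrt V$.

#### C.2.4 Completing the proof

Let $\hat\beta=\hat w\circ z$ and $s_0=|S|$.

*Large coefficients.* We have $(1-\hat w_j)|z_j^*|\le\lambda_{k_j}$, and therefore
$$
|\hat\beta_j-\beta_j|\le\lambda_{k_j}+|\xi_j|+|z_j-z_j^*|.
$$
The ranks are distinct, $\lambda_k$ is non-increasing, and $\sum_{k\le s_0}\log(p/k)\le s_0\log(ep/s_0)$. Each $\xi_j$ and $\zeta_j$ has bounded variance. By (C.9) and (C.10),
$$
\|(\hat\beta-\beta)_S\|_{L^2}\le\sqrt{2Vs_0\log(ep/s_0)}+C\ell^{1/3}\sqrt{\bar r}. \tag{C.11}
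$$
By (C.7), $s_0\log(ep/s_0)\le(1+\sigma^2/t^2)\,r\log(ep/r)$. Together with Lemma 2(a), this gives the leading term of the theorem.

*Small coefficients.* Let $x_j=(|z_j^*|-\lambda_{k_j})_+$. The $l$-th ranked element of $S^c$ has overall rank at most $l+s_0$. Sorting absolute values is a contraction in Euclidean norm. Hence (C.9) gives
$$
\|x_{S^c}\|\le\|\beta_{S^c}\|+\|N_2\|+\Big\{\sum_{l\le p-s_0}\big(|\zeta|_{(l)}+1-\lambda_{l+s_0}\big)_+^2\Big\}^{1/2}.
$$
Use Lemma 1 for $|\zeta|_{(l)}$ and (C.10) for $\lambda_{l+s_0}$. Up to a term of $L^2$ norm $D\sqrt{\bar r}$, the last square root is at most
$$
\Big\{\sum_l\Big(\sqrt{2V\log(1+s_0/l)}+3\sqrt V+2-\ell^{1/3}\Big)_+^2\Big\}^{1/2}.
$$
For large $p$, the terms with $l>s_0$ vanish. The others sum to at most $2V\log\binom{2s_0}{s_0}\le Cs_0$. Thus $\|x_{S^c}\|_{L^2}\le D\sqrt{\bar r}$.

Finally, $\hat w_j|z_j^*|\le2x_j$, and $\hat w_j>0$ implies $|z_j^*|>\ell^{1/3}$. Hence
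$$
|\hat\beta_j|\le2x_j+2C\ell^{1/6}x_j+\big(|z_j-z_j^*|-C\sqrt\ell\big)_+.
$$
For suitable $C$, the vector formed by the last terms has $L^2$ norm at most $D\sqrt{\bar r}$. This follows from (A.6), Lemma 1 and (C.9). With (C.7), we obtain
$$
\|(\hat\beta-\beta)_{S^c}\|_{L^2}\le D\ell^{1/6}\sqrt{\bar r}\le C\ell^{1/3}\sqrt{\bar r}.
$$
Adding this to (C.11) proves the theorem. ∎

### C.3 Proof of Corollary 2

We have $I_{\delta_p}\to I$ and $r\log(ep/r)\le r\ell+1$. Theorem 4 therefore gives, uniformly in $\theta$,
$$
\mathbb E\|\hat\mu_{\rm SMA}-\mu\|^2\le[2/I+o(1)]\,r\ell+o(\ell).
$$
Divide by $1+\sigma^2r$ to obtain the first claim. If $\|\theta\|_0\le k$, then $r\le k$, and $x\log(ep/x)$ is increasing on $(0,p]$. This gives the upper bound on sparse classes. Theorem 3 supplies the matching lower bounds. ∎

### C.4 Proof of Proposition 1

Constants here may depend on $\sigma$. The bounds in Section A.1 do not use identical distributions.

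Let $\lambda=\sigma\sqrt{2\ell}$. The error of Adap in coordinate $j$ is at most $\lambda+|\xi_j|$. It is also at most $3|\beta_j|+2(|\xi_j|-\lambda)_+$. Use the first bound when $|\beta_j|>\ell^{1/4}$ and the second otherwise. By (A.1), the expected total squared error is at most
$$
[1+o(1)]\lambda^2r+8\,\mathbb E\sum_j(|\xi_j|-\lambda)_+^2.
$$

Put $\vartheta=\lambda/\sigma^2$ and $b=(\log\ell)/\vartheta$. By (A.3), $\mathbb Ee^{\vartheta|\xi_j'|}\le Cp$. Since $x_+^2\le2\vartheta^{-2}e^{\vartheta x}$ and $e^{\vartheta\lambda}=p^2$,
$$
\mathbb E\sum_j(|\xi_j'|-\lambda+b)_+^2\le C\vartheta^{-2}e^{\vartheta b}\le C.
$$
By (A.2), $\mathbb E\sum_j(|\xi_j''|-b)_+^2\le C/b^2=o(\ell)$. This proves the upper bound.

For the lower bound, set every $\beta_j$ equal to $\lambda-\ell^{1/4}$. By Chebyshev's inequality, each weight is zero with probability $1-o(1)$. The expected total squared error is then at least $[1-o(1)]p\lambda^2$, while $r\le p$. ∎

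## References

Abramovich, F., Benjamini, Y., Donoho, D. L. and Johnstone, I. M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* 34, 584–653.

Averkamp, R. and Houdré, C. (2003). Wavelet thresholding for non-necessarily Gaussian noise: idealism. *Ann. Statist.* 31, 110–151.

Averkamp, R. and Houdré, C. (2005). Wavelet thresholding for nonnecessarily Gaussian noise: functionality. *Ann. Statist.* 33, 2164–2193.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10, 647–671.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 273–325.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.* 37, 271–288.

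Cui, B. and Yang, Y. (2026). Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81, 425–455.

Donoho, D. L. and Stark, P. B. (1989). Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* 49, 906–931.

Foster, D. P. and George, E. I. (1994). The risk inflation criterion for multiple regression. *Ann. Statist.* 22, 1947–1975.

Garsia, A. M. (1973). On a convex function inequality for martingales. *Ann. Probab.* 1, 171–174.

Gupta, S., Lee, J. C. H., Price, E. and Valiant, P. (2022). Finite-sample maximum likelihood estimation of location. arXiv:2206.02348.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica* 75, 1175–1189.

Huber, P. J. and Ronchetti, E. M. (2009). *Robust Statistics*, 2nd ed. Wiley.

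Lepski, O. V. (1991). Asymptotically minimax adaptive estimation I. *Theory Probab. Appl.* 36, 682–697.

Ma, J. and Ping, L. (2017). Orthogonal AMP. *IEEE Access* 5, 2020–2033.

Montanari, A., Ruan, F. and Yan, J. (2018). Adapting to unknown noise distribution in matrix denoising. arXiv:1810.02954.

Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *J. Econometrics* 38, 301–339.

Peng, J. (2025). Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Peng, J., Li, Y. and Yang, Y. (2023). On optimality of Mallows model averaging. arXiv:2309.13239.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679–1706.

Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61, 1025–1045.

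Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3, 267–284.

Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* 44, 1038–1068.

Wan, A. T. K., Zhang, X. and Zou, G. (2010). Least squares model averaging by Mallows criterion. *J. Econometrics* 156, 277–283.

Zhang, X. (2021). A new study on asymptotic optimality of least squares model averaging. *Econometric Theory* 37, 388–407.
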